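\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{SIC-Net with Unrestricted Scalars Approaches MAP MIMO Detection at a Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-14mm}

\begin{abstract}
A model-driven deep learning (DL) detector that adds a few trainable scalars to an iterative algorithm is commonly thought to inherit the suboptimality of that algorithm. Hu \emph{et al.} drew this conclusion for SIC-Net, an unfolded soft interference cancellation (SIC) detector with two scalars per layer, whereas growing ReLU networks converge to the maximum \emph{a posteriori} (MAP) detector. We show that the comparison is reversed for networks of a suitable fixed size. Consider a linear multiple-input multiple-output (MIMO) system with $d_t\geq2$ transmit antennas, square QAM, Gaussian noise, and a known channel drawn from any density. At one finite depth, the infimum of the error rate of SIC-Net over its real scalars \emph{equals} the MAP error rate. The depth is independent of the accuracy, the signal-to-noise ratio, and the fading law. For the symbol error rate, it is the number of candidate symbol vectors times a quasi-polynomial factor. Under Rayleigh fading, in contrast, ReLU detectors of any fixed size keep a positive gap. We also prove that strong amplification or cancellation between layers is necessary. For QPSK over Rayleigh fading with at least $d_t$ receive antennas, a SIC-Net in which these are bounded by $\beta$ has excess bit error rate at least $c\beta^{-3d_t^2}$ at every depth.
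\end{abstract}

\section{Introduction}

In multiple-input multiple-output (MIMO) systems, maximum \emph{a posteriori} (MAP) detection gives the lowest error rate but is NP-hard in general~\cite{verdu}. Practical receivers therefore use iterative approximations, such as soft interference cancellation (SIC)~\cite{choi}. Deep learning (DL) offers two ways to improve on them. A data-driven DL detector trains a generic network, typically with rectified linear units (ReLU). A model-driven DL detector turns the iterations of an algorithm into layers and trains parameters inserted into them~\cite{samuel,he}.

Hu, Gao, Zhang, Li, and Xu~\cite{hu} compared the two approaches. They proved that a data-driven detector converges to the MAP detector as the network and the training set grow. For a model-driven detector, their Theorem~3 gives convergence only to the best member of its class. They introduced SIC-Net, which has two real scalars per layer, and observed that it performs almost like untrained SIC. They concluded that the underlying algorithm determines the accuracy of such a detector and generally leaves a gap to MAP. The same view motivates later data-driven designs~\cite{yeliang,yi}. How good the best SIC-Net actually is was not established.

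Existing positive results put general function approximators inside the layers. The closest is due to Ye and Liang~\cite{yeliang}. Their ChannelNet approximates maximum-likelihood (ML) detection for every continuous channel distribution, with a network chosen after the accuracy. Karan \emph{et al.}~\cite{karan} showed that unrolled approximate message passing with neural denoisers learns its Bayes version in the large-system limit. Universality of learned iterative networks is surveyed in~\cite{hauptmann}, and that of residual networks was derived from ensemble controllability in~\cite{tabuada}. Analyses of more rigid unfoldings concern learned step sizes for sparse coding~\cite{ablin} or quadratic variational models~\cite{brauer}. Outside DL, a polynomial-time detector reaches the asymptotic recovery threshold of ML detection~\cite{papailiopoulos}. We know of no earlier result in which an unfolded detector of fixed size, with only scalar parameters, has zero approximation error in a finite MIMO system.

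In this paper, we determine how far the guarantee of~\cite{hu} for SIC-Net can be improved. We assume a linear Gaussian model with $d_t\geq2$ transmit antennas, square QAM with $L$ levels per real dimension, and a known channel whose law has a density. Let $n=2d_t$. We prove the following.
\begin{itemize}
\item With $L^n n^{O(\log n)}$ layers, the infimum of the symbol error rate of SIC-Net over its real parameters is the minimum over all detectors. With $L^{2n}n^{O(\log n)}$ layers, the same holds for the vector error rate. One parameter sequence works for all signal-to-noise ratios (SNRs) and fading laws. Minimizing the number of training errors over this fixed architecture therefore converges to the MAP error rate.
\item For QPSK over Rayleigh fading with at least $d_t$ receive antennas, the excess bit error rate (BER) of SIC-Net is at least $c\beta^{-3d_t^2}$ at every depth, where $\beta$ measures amplification and cancellation between layers. Thus the conclusion of~\cite{hu} is correct when the scalars act as damping factors.
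\item Over Rayleigh fading, the ReLU detector of~\cite{hu} has a positive gap to MAP at every fixed size, even with unrestricted weights.
\end{itemize}
The first result is the main one. It concerns what the architecture can represent and does not give a practical receiver.

The construction borrows several ideas. Computing a value and then erasing it goes back to Bennett~\cite{bennett}. Evaluating formulas in a few registers is due to Ben-Or and Cleve~\cite{benor}, and saving a register by means of diverging constants to Bringmann, Ikenmeyer, and Zuiddam~\cite{biz}. Extracting derivatives of an activation by finite differences is standard~\cite{leshno}. Petersen, Raslan, and Voigtlaender~\cite{petersen} showed that network classes of fixed size are typically not closed. The difficulty specific to SIC-Net is that its scalars are shared by all antennas and all channels, and that its nonlinearity sees the state only through the interference matrix. We use saturation to single out one coordinate, perform arithmetic there, and use that arithmetic to address the other coordinates.

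Section~\ref{sec:model} defines the detectors. Sections~\ref{sec:sic} and~\ref{sec:relu} analyze the model-driven and the data-driven detector, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\textit{Notations}: Vectors and matrices are in boldface, and $\mb e_j$ is the $j$-th unit vector. The entrywise product is $\odot$. Powers of vectors and scalar functions of vectors are entrywise. The letter $C$ denotes a constant that depends only on $L$, and $\Lambda$ denotes a quantity of the form $n^{C\log n}$. Both may change between occurrences.

\section{MIMO Detection and SIC-Net}\label{sec:model}

\subsection{System Model}
There are $d_t\geq2$ transmit and $d_r\geq1$ receive antennas, and the channel is $\bar{\mb H}\in\mathbb C^{d_r\times d_t}$. In real form,
\begin{align}
\mb x=\mb H\mb s+\mb n,\qquad
\mb H=\begin{bmatrix}\Re\bar{\mb H}&-\Im\bar{\mb H}\\ \Im\bar{\mb H}&\Re\bar{\mb H}\end{bmatrix}.
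\end{align}
Here $\mb s$ is uniform on $\mathbb S^n$, where $\mathbb S=\{\pm1,\pm3,\ldots,\pm(L-1)\}$ and $L$ is even, and $\mb n\sim\mathcal N(\mb0,\sigma^2\mb I)$ with $\sigma>0$. The channel, symbols, and noise are independent. The receiver knows $\mb H$ and $\sigma$, so we divide $\mb H$ and $\mb x$ by $\sigma$ and take $\sigma=1$. Rayleigh fading means that $\bar{\mb H}$ has i.i.d.\ circular Gaussian entries.

The input of a detector is the pair $(\bar{\mb H},\mb x)$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure on these pairs. Convergence in measure refers to a fixed nondegenerate Gaussian probability measure on them.

Let $\mb H_i$ consist of columns $i$ and $i+d_t$ of $\mb H$, which belong to antenna $i$, and let $\mb s_i\in\mathbb R^2$ be the corresponding part of $\mb s$. Write
\begin{align}
\mb z=\mb H^T\mb x,\qquad \mb G=\mb H^T\mb H=\diag(\mb g)+\mb J,
\end{align}
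where $\mb J$ has zero diagonal. Note that $g_i=g_{i+d_t}$ and $J_{i,i+d_t}=0$.

\subsection{MAP Detectors}
The posterior probability of $\mb a\in\mathbb S^n$ is
\begin{align}\label{post}
p_o(\mb a\,|\,\mb H,\mb x)\propto\exp\big(\mb z^T\mb a-\tfrac12\mb a^T\mb G\mb a\big).
\end{align}
Its maximizer $\mb s_{\rm MAP}$ minimizes the vector error rate $P_{\rm v}=\mb P(\hat{\mb s}\neq\mb s)$. The individually optimal detector $\mb s_{\rm IO}$ maximizes each of the $n$ marginals of~\eqref{post}. It minimizes the symbol error rate $P_{\rm s}=\frac1n\sum_j\mb P(\hat s_j\neq s_j)$, which is the BER for QPSK ($L=2$). We denote the two minima by $P_{\rm v}^*$ and $P_{\rm s}^*$.

\subsection{SIC-Net}
Let $\pi(a;r,\gamma)\propto\exp(ar-\gamma a^2/2)$ be a distribution on $\mathbb S$, and let $\eta(r,\gamma)$ be its mean. The function $\eta$ is analytic and is odd in $r$. Its $k$-th derivative in $r$, written $\eta^{(k)}$, is the cumulant of $\pi$ of order $k+1$. In particular, $\eta'>0$. For QPSK, $\eta=\tanh r$. As $|r|\to\infty$, the two outermost symbols on one side dominate, so
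\begin{align}\label{sat}
\eta\sim(L-1)\sgn r,\qquad \eta'\sim4e^{2\gamma(L-2)-2|r|},\qquad \eta''\sim-2\sgn(r)\,\eta'.
\end{align}

SIC-Net starts from the prior mean $\mb s^{(0)}=\mb0$ and the prior variances $v_i^{(0)}=(L^2-1)/3$. Layer $q\in\{1,\ldots,Q\}$ first performs one SIC iteration~\cite{choi}, \cite[Sec.~II-B]{deepsic}. For each antenna $i$, it computes
\begin{align}
\bs\Sigma_i&=\mb I+\sum_{k\neq i}v_k^{(q-1)}\mb H_k\mb H_k^T,&
\gamma_i\mb I_2&=\mb H_i^T\bs\Sigma_i^{-1}\mb H_i,\nonumber\\
\mb r_i^{(q)}&=\mb H_i^T\bs\Sigma_i^{-1}\Big(\mb x-\sum_{k\neq i}\mb H_k\mb s_k^{(q-1)}\Big),&
\mb m_i^{(q)}&=\eta(\mb r_i^{(q)},\gamma_i),\label{sic}
\end{align}
and $v_i^{(q)}$ is the average of the two entries of $\eta'(\mb r_i^{(q)},\gamma_i)$.\footnote{Reference~\cite{hu} specifies~\eqref{layer} and leaves the other steps as in SIC. We accordingly take $v_i^{(q)}$ to be the variance, per real dimension, of the estimated symbol distribution about its own mean. Our results are for this convention.} It then applies the trainable update of~\cite{hu},
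\begin{align}\label{layer}
\mb s^{(q)}=\tau_q\big(\mb m^{(q)}+\xi_q\mb s^{(q-1)}\big).
\end{align}
As in~\cite[Theorem~3]{hu}, the parameter $\bs\vartheta=(\tau_q,\xi_q)_{q\leq Q}$ ranges over all of $\mathbb R^{2Q}$. The decision rounds each entry of $\mb s^{(Q)}$ to the nearest point of $\mathbb S$.

Let the subscript $-i$ select the coordinates of the antennas other than $i$, and let the diagonal matrix $\mb V$ hold their variances $v_k^{(q-1)}$. The matrix inversion lemma gives
\begin{align}\label{wood}
\mb r_i^{(q)}=\mb z_i-\mb J_{i,-i}(\mb I+\mb V\mb G_{-i,-i})^{-1}\big(\mb s_{-i}^{(q-1)}+\mb V\mb z_{-i}\big)
\end{align}
and $\gamma_i\mb I_2=g_i\mb I_2-\mb J_{i,-i}(\mb I+\mb V\mb G_{-i,-i})^{-1}\mb V\mb J_{-i,i}$.

\section{Model-driven DL Detector}\label{sec:sic}

\subsection{Basic Setting}
In this section, vectors and matrices are measurable functions of the input, while network parameters are constants. For $\mb r\in\mathbb R^n$, let $\eta^{(k)}(\mb r)$ have entries $\eta^{(k)}(r_j,g_j)$. Define
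\begin{align}
\mb t=\eta(\mb z),\qquad \mb D=\diag(\eta'(\mb z)),\qquad \mb M=\mb J+\mb J\mb D\mb J,\qquad \mb y=\mb M\mb t.
\end{align}
Let $\bs\Gamma$ be the $n\times n$ matrix with columns $\bs\Gamma_p=\eta^{(2p-1)}(\mb z)\odot\mb y^{2p-2}$. Put $\nu_j=\Gamma_{j2}/\Gamma_{j1}$ and $\chi(X)=\prod_{j=1}^n(X-\nu_j)$. The first lemma, proved in Appendix~\ref{app:gen}, excludes degenerate inputs.

\begin{lemma}\label{lem:gen}
The following hold a.e.
\begin{enumerate}
\item[(a)] $\mb M$ and $\bs\Gamma$ are invertible, and $\mb M$ has a positive diagonal.
\item[(b)] No entry of $\mb M$, $\mb t$, $\eta''(\mb z)$, or $\mb y$ is zero, and $|y_1|,\ldots,|y_n|$ are distinct.
\item[(c)] The $\nu_j$ are distinct, and $\chi^{(r)}(\nu_j)\neq0$ for $1\leq r,j\leq n$.
\item[(d)] The posterior~\eqref{post} takes $L^n$ distinct values, and each marginal takes $L$ distinct values.
\end{enumerate}
\end{lemma}

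If the incoming variances are zero, \eqref{sic} returns $\mb F(\mb s)=\eta(\mb z-\mb J\mb s)$. We call the map
\begin{align}
\mb s\mapsto\mu\mb s+\tau\mb F(\mb s),\qquad \mu,\tau\in\mathbb R,
\end{align}
a \emph{reduced layer}. The \emph{cost} of a vector function $\mb f$ is the least integer $c\geq1$ with the following property: for every vector function $\mb s$ and all $\mu,\tau\in\mathbb R$, the function $\mu\mb s+\tau\mb f$ is a limit in measure of outputs of $c$ reduced layers started at $\mb s$. Thus a function of finite cost can be added to the state without destroying what the state already holds.

The next two lemmas are proved in Appendices~\ref{app:cost} and~\ref{app:var}. The first gives rules for the cost, and the second relates it to SIC-Net.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] The cost of a linear combination with constant coefficients is at most the sum of the costs. A limit in measure of functions of cost at most $c$ has cost at most $c$.
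\item[(b)] $\cost(\mb F(\mb f))\leq2\cost(\mb f)+1$. In particular, $\cost(\mb t)\leq3$.
\item[(c)] If $\mb f_0,\mb f_1,\mb f_2$ have cost at most $c$ and $k\geq0$, then $\eta(\mb z+\mb J\mb f_0)$ and
\begin{align}\label{der}
\eta^{(k+1)}(\mb z+\mb J\mb f_0)\odot(\mb J\mb f_1)^k\odot\mb J\mb f_2
\end{align}
have cost at most $C(k+1)c$. This remains true if any of the occurrences of $\mb J$ are replaced by $\mb M$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:var}
If $Q\geq2\cost(\mb f)+2$, then there is a sequence of parameters in $\mathbb R^{2Q}$ along which the output $\mb s^{(Q)}$ of SIC-Net converges to $\mb f$ a.e.
\end{lemma}

\subsection{Performance Analysis with Unrestricted Parameters}
By Lemma~\ref{lem:var}, it suffices to bound the costs of $\mb s_{\rm IO}$ and $\mb s_{\rm MAP}$. Let $\ell$ be the index of the smallest $|y_j|$, and put
\begin{align}
\mb e_\star=\sgn(y_\ell)\mb e_\ell,\qquad \mb w=\mb M\mb e_\star,\qquad \rho_\lambda=2\eta'(z_\ell-\lambda y_\ell,g_\ell)>0.
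\end{align}
Coordinate $\ell$ of $\mb z-\lambda\mb y$ saturates most slowly as $\lambda\to\infty$. By~\eqref{sat},
\begin{align}\label{leader}
\rho_\lambda^{-1}\eta''(\mb z-\lambda\mb y)\to\mb e_\star\quad\text{a.e.}
\end{align}
Moreover, $\mb w$ has no zero entry, $\mb w^T\mb t=|y_\ell|>0$, and $\mb w^T\mb e_\star=M_{\ell\ell}>0$.

The factor $\rho_\lambda$ depends on the input, so no parameter can cancel it. We keep track of its powers and store numbers as ratios. For an integer $d\geq0$, let $\mathcal G(d,c)$ be the set of a.e.\ limits of sequences $\rho_\lambda^{-d}\mb f_\lambda$, $\lambda=1,2,\ldots$, with $\cost(\mb f_\lambda)\leq c$. A finite tuple $(\alpha_i)$ of scalar functions is \emph{represented at price $c$} if, for some $d$,
\begin{align}\label{rep}
\alpha_i=\frac{\mb w^T\mb f_i}{\mb w^T\mb f_0},\qquad \mb f_0,\mb f_i\in\mathcal G(d,c),\qquad \mb w^T\mb f_0>0\ \text{ a.e.}
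\end{align}
A tuple has \emph{price} at most $c$ if it is a limit in measure of such tuples. The price of a vector or matrix is that of the tuple of its entries. The length of the tuple is not restricted. Finally, put
\begin{align}
\mb A_p=\diag(\bs\Gamma_p)\mb M,\qquad \mb R=\frac{\bs\Gamma^T\diag(\mb w)\mb M}{\mb w^T\mb t}.
\end{align}
Then $(\mb R\mb f)_p=\mb w^T\mb A_p\mb f/\mb w^T\mb t$, and $\mb R$ is invertible by Lemma~\ref{lem:gen}.

The following lemma, proved in Appendix~\ref{app:price}, lets us compute with scalars, read vectors into scalars, and write signs back into the state.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(a)] Let a tuple have price at most $c$. Any tuple of linear combinations of its entries, each with at most $k$ terms, has price at most $kc$. The outputs of an arithmetic circuit of depth $h$ on its entries, with real constants and two-input additions and multiplications, have price at most $C^hc$. The reciprocal of an entry that is nonzero a.e.\ has price at most $Cc$, and so does the union of two tuples of price at most $c$.
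\item[(b)] If each of finitely many $\mb f_i$ has cost at most $c$, then the entries of all $\mb R\mb f_i$ together have price at most $Cnc$.
\item[(c)] Let $\bs\phi$ have no zero entry a.e. If $\mb R\bs\phi$ has price at most $c$, then $\cost(\sgn\bs\phi)\leq\Lambda c$. In particular, $\cost(\sgn\bs\phi)\leq\Lambda\cost(\bs\phi)$.
\end{enumerate}
\end{lemma}

These operations suffice to sort the coordinates, as shown in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frame}
There are vector functions $\mb u_1,\ldots,\mb u_n$, each of cost at most $\Lambda$, such that $\mb U=[\mb u_1,\ldots,\mb u_n]$ is a signed permutation matrix a.e.
\end{lemma}

In the basis $\mb U$, the posterior can be recovered from values of the SIC nonlinearity. This leads to the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every even $L$, there is a constant $C$ such that the following holds for all $d_t\geq2$ and $d_r\geq1$, with $n=2d_t$.
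\begin{enumerate}
\item[(a)] If $Q\geq L^nn^{C\log n}$, then $\mb s^{(Q)}\to\mb s_{\rm IO}$ a.e.\ along some sequence of parameters in $\mathbb R^{2Q}$.
\item[(b)] If $Q\geq L^{2n}n^{C\log n}$, then $\mb s^{(Q)}\to\mb s_{\rm MAP}$ a.e.\ along some sequence of parameters in $\mathbb R^{2Q}$.
\end{enumerate}
Consequently, for every SNR and every law of $\bar{\mb H}$ that has a density,
\begin{align}\label{inf}
\inf_{\bs\vartheta\in\mathbb R^{2Q}}P_{\rm s}(\bs\vartheta)=P_{\rm s}^*\ \text{ in case (a)},\qquad
\inf_{\bs\vartheta\in\mathbb R^{2Q}}P_{\rm v}(\bs\vartheta)=P_{\rm v}^*\ \text{ in case (b)}.
\end{align}
\end{theorem}

\begin{remark}
Higher accuracy changes the values of the scalars but not their number. In case (a), $L^{(1+o(1))n}$ scalars suffice. This is the exponential order of exhaustive search, and also of the output layer alone in the data-driven detector of~\cite{hu}. Overloaded systems, with $d_r<d_t$, are included.
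\end{remark}

Since the depth is fixed, the approximation error need not be traded against the generalization error. The following corollary, proved in Appendix~\ref{app:erm}, replaces the best-in-class benchmark of~\cite[Theorem~3]{hu} by the MAP benchmark when the loss counts errors.

\begin{corollary}\label{cor:erm}
Let $\bar{\mb H}$ have a density, let $Q$ be as in Theorem~\ref{thm:main}(a), and let $\Omega$ be a set of i.i.d.\ samples of $(\mb x,\mb H,\mb s)$. With probability at least $1-\delta$, every $\bs\vartheta_\Omega$ that minimizes the number of symbol errors on $\Omega$ satisfies
\begin{align}
P_{\rm s}(\bs\vartheta_\Omega)-P_{\rm s}^*\leq C\,\frac{n^4Q^2+\sqrt{\ln(1/\delta)}}{\sqrt{|\Omega|}}.
\end{align}
The same holds for vector errors and $P_{\rm v}$, with $Q$ as in Theorem~\ref{thm:main}(b).
\end{corollary}

\subsection{Performance Analysis with Bounded Amplification}
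Expanding~\eqref{layer} gives
\begin{align}\label{omega}
\mb s^{(q)}=\sum_{p=1}^q\omega_{q,p}\mb m^{(p)},\qquad \omega_{q,p}=\tau_p\prod_{k=p+1}^q\tau_k\xi_k.
\end{align}
Define
\begin{align}
\beta(\bs\vartheta)=\max\bigg\{\max_{q<Q}\sum_p|\omega_{q,p}|,\ \frac{\sum_p|\omega_{Q,p}|}{|\sum_p\omega_{Q,p}|}\bigg\}\geq1,
\end{align}
with $\beta=\infty$ if the denominator is zero. The first term measures amplification of the intermediate states, and the second measures cancellation in the output. The next theorem, proved in Appendix~\ref{app:low}, shows that one of them must diverge.

\begin{theorem}\label{thm:low}
Consider QPSK over Rayleigh fading with $d_r\geq d_t\geq2$. There is a constant $c>0$, depending only on $d_t$, $d_r$, and the SNR, such that for every $Q$ and every $\bs\vartheta\in\mathbb R^{2Q}$,
\begin{align}
P_{\rm s}(\bs\vartheta)-P_{\rm s}^*\geq c\,\beta(\bs\vartheta)^{-3d_t^2}.
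\end{align}
\end{theorem}

\begin{remark}
If $\tau_q>0$, $\xi_q\geq0$, and $\tau_q(1+\xi_q)\leq1$ for all $q$, then $\beta=1$. This covers untrained SIC and every damping schedule. In the setting of Theorem~\ref{thm:low}, all these detectors stay a common positive distance from the optimal BER, however many layers they have.
\end{remark}

\section{Data-driven DL Detector}\label{sec:relu}
When the channel is known, the data-driven detector of~\cite{hu} feeds $(\mb H,\mb x)$ into a ReLU network with $d_u$ hidden neurons and $L^n$ outputs. It selects the symbol vector with the largest output, with ties broken in a fixed order. An elementary argument, given in Appendix~\ref{app:relu}, shows that unrestricted weights do not give this class an analogue of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:relu}
Consider Rayleigh fading, and fix $L$, $d_t$, $d_r$, the SNR, and $d_u$. There is a constant $c>0$ such that every such detector with at most $d_u$ hidden neurons has $P_{\rm s}\geq P_{\rm s}^*+c$ and $P_{\rm v}\geq P_{\rm v}^*+c$, whatever its depth and real weights.
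\end{theorem}

\begin{remark}
Fix a Rayleigh fading system and a depth $Q$ as in Theorem~\ref{thm:main}(a). For every $d_u$, however large, some SIC-Net of this same depth has a lower symbol error rate than all ReLU detectors of size $d_u$.
\end{remark}

\section{Conclusions}\label{sec:con}
For square QAM and fading laws with a density, the two scalars per layer of SIC-Net suffice to bring its error rate arbitrarily close to MAP at one finite depth. Over Rayleigh fading, no fixed size suffices for ReLU detectors. For QPSK with $d_r\geq d_t$, the suboptimality attributed to SIC-Net in~\cite{hu} does hold at every depth when amplification and cancellation are bounded.

Our parameters arise from nested limits, and we give no upper bound on their magnitudes. We do not claim that gradient training finds them or that the mean-squared error converges along them, so the results do not conflict with the experiments in~\cite{hu}. We also do not prove that exponential depth is necessary. The least depth at which~\eqref{inf} holds remains open.

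\appendices

\section{Proof for Lemma~\ref{lem:gen}}\label{app:gen}
The diagonal entries $M_{jj}=\sum_kJ_{jk}^2D_{kk}$ are positive a.e. Every other assertion says that some real-analytic functions of the input are nonzero a.e. It suffices to show that none of them vanishes identically.

For $\mb h\in\mathbb C^{d_t}$, let $\bar{\mb H}_0$ have first row $\mb h^H$ and all other rows zero, and let $\mb x_0=\mb e_1$. The complex forms of the corresponding $\mb z_0$ and $\mb J_0$ are $\mb h$ and $\diag(\mb h)(\mb1\mb1^T-\mb I)\diag(\mb h)^H$. The latter is invertible if no $h_i$ is zero, since $d_t\geq2$. The entries of $\mb J_0\mb z_0$ are the real and imaginary parts of $h_i\sum_{k\neq i}|h_k|^2$. Each of these $n$ nonzero polynomials is odd in its own real variable and even in the others. For generic $\mb h$, the entries of $\mb J_0\mb z_0$ are therefore nonzero and have distinct absolute values.

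Fix a generic $\mb h$ and consider the input
\begin{align}\label{scale}
(\epsilon\bar{\mb H}_0,\ \delta\mb x_0/\epsilon),\qquad\text{for which}\quad \mb G=\epsilon^2\mb G_0,\quad \mb z=\delta\mb z_0.
\end{align}
Let $\epsilon\to0$ and then $\delta\to0$. Write $\eta_p=\eta^{(p)}(0,0)$. We have $\eta(r,0)=L\coth(Lr)-\coth r$, and all odd Taylor coefficients of $\coth r-1/r$ are nonzero. Hence $\eta_p\neq0$ for odd $p$. In the limit,
\begin{align}
\frac{\mb t}{\delta}\to\eta_1\mb z_0,\qquad \frac{\eta''(\mb z)}{\delta}\to\eta_3\mb z_0,\qquad \frac{\mb M}{\epsilon^2}\to\mb J_0,\qquad \frac{\mb y}{\epsilon^2\delta}\to\mb y_0:=\eta_1\mb J_0\mb z_0.
\end{align}
After its columns are rescaled, $\bs\Gamma$ tends to the Vandermonde matrix of the distinct entries of $\mb y_0^2$. This proves (a). It also proves (b), except for the entries $M_{i,i+d_t}$, since $\mb J_0$ has nonzero entries between different antennas. For the remaining entries,
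\begin{align}
\frac{M_{i,i+d_t}}{\epsilon^4\delta^2}
&=\sum_{k\neq i}\Re(h_ih_k^*)\Im(h_ih_k^*)\frac{D_{kk}-D_{k+d_t,k+d_t}}{\delta^2}\nonumber\\
&\to\frac{\eta_3}{2}\sum_{k\neq i}\Re(h_ih_k^*)\Im(h_ih_k^*)\Re(h_k^2),
\end{align}
which is a nonzero polynomial in $\Re\mb h$ and $\Im\mb h$.

Next, $\bs\nu/(\epsilon^2\delta)^2\to(\eta_3/\eta_1)\mb y_0^2$, so the $\nu_j$ are distinct at some input. Permuting the columns of $\bar{\mb H}$, or multiplying one by $\sqrt{-1}$, permutes the entries of $\bs\nu$. These operations act transitively on the $n$ coordinates. Thus, for each $j$, there is an input at which $\nu_j$ is the strict maximum. At that input, $\chi(\nu_j+X)=X\prod_{k\neq j}(X+\nu_j-\nu_k)$ has positive coefficients in degrees $1,\ldots,n$. This proves (c).

Finally, as $\epsilon\to0$ with $\delta$ fixed, the posterior tends to the product distribution proportional to $\exp(\delta\mb z_0^T\mb a)$. For generic $\mb h$, neither this distribution nor any marginal has a tie. This proves (d).

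\section{Proof for Lemma~\ref{lem:cost}}\label{app:cost}
A reduced layer is continuous in its state, so it preserves convergence in measure. Therefore limits can be concatenated: if $\mb s'$ is a limit of outputs of $c$ layers started at $\mb s$, and $\mb s''$ is a limit of outputs of $c'$ layers started at $\mb s'$, then $\mb s''$ is a limit of outputs of $c+c'$ layers started at $\mb s$. The layer with $(\mu,\tau)=(1,0)$ is the identity, so extra layers do no harm. Part (a) follows, and $\cost(\mb0)=1$.

For (b), let $c=\cost(\mb f)$ and $\epsilon>0$. The three steps
\begin{align}
\mb s\ \longmapsto\ \mb s'=\epsilon\mu\mb s+\mb f\ \longmapsto\ \mb s''=\mb s'+\epsilon\tau\mb F(\mb s')\ \longmapsto\ \epsilon^{-1}\mb s''-\epsilon^{-1}\mb f
\end{align}
take $c$, $1$, and $c$ layers. The result is $\mu\mb s+\tau\mb F(\mb f+\epsilon\mu\mb s)$, which tends to $\mu\mb s+\tau\mb F(\mb f)$ as $\epsilon\to0$. Also, $\mb t=\mb F(\mb0)$.

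For (c), note that $\eta(\mb z+\mb J\mb f_0)=\mb F(-\mb f_0)$. The function~\eqref{der} is the derivative $\partial_a^k\partial_b$ of $\mb F(-\mb f_0-a\mb f_1-b\mb f_2)$ at $a=b=0$. It is thus a limit of finite differences with $2(k+1)$ terms, each of cost at most $6c+1$. The case $k=0$, $\mb f_0=\mb0$ gives $\cost(\mb D\mb J\mb f)\leq14\cost(\mb f)$. Since $\mb M\mb f=\mb J(\mb f+\mb D\mb J\mb f)$, replacing $\mb J$ by $\mb M$ replaces $c$ by at most $15c$.

\section{Proof for Lemma~\ref{lem:var}}\label{app:var}
Let $\mathcal T_Q$ be the closure in measure of the set of pairs $(\mb s^{(Q)},\mb v^{(Q)})$ produced by SIC-Nets of depth $Q$. The pairs $(\tau\xi,\tau)$ are dense in $\mathbb R^2$, and a layer is continuous in its state and coefficients. Hence an SIC iteration followed by $\mb s\mapsto\mu\mb s+\tau\mb m$ maps $\mathcal T_Q$ into $\mathcal T_{Q+1}$ for all $\mu,\tau\in\mathbb R$. For $Q\geq1$, rescaling $\tau_Q$ shows that $(\mb s,\mb v)\in\mathcal T_Q$ implies $(\lambda\mb s,\mb v)\in\mathcal T_Q$ for every real $\lambda$.

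We first show that one layer can reset the variances. Let $(\mb s,\mb v)\in\mathcal T_Q$, $Q\geq1$, be bounded and analytic in the input. Suppose that, on the inputs~\eqref{scale}, $\mb s\to\kappa\,\eta(\delta\mb z_0,0)$ as $\epsilon\to0$, for a constant $\kappa\neq0$. Consider the analytic vector with blocks
\begin{align}\label{interf}
\mb H_i^T\bs\Sigma_i^{-1}\sum_{k\neq i}\mb H_k\mb s_k.
\end{align}
On the inputs~\eqref{scale}, $\bs\Sigma_i\to\mb I$, so this vector divided by $\epsilon^2\delta$ tends to $\kappa\mb y_0$. Its entries are therefore nonzero a.e. Now apply the layer $(\mu,\tau)=(1/\lambda,0)$ to $(\lambda\mb s,\mb v)$. The new state is $\mb s$. As $\lambda\to\infty$, every entry of $\mb r_i$ diverges a.e.\ while $\gamma_i$ is unchanged, so the new variances tend to zero by~\eqref{sat}. Thus $(\mb s,\mb0)\in\mathcal T_{Q+1}$.

The pair $(\mb m^{(1)},\mb v^{(1)})\in\mathcal T_1$ meets these conditions with $\kappa=1$. Resetting it and scaling by zero gives $(\mb0,\mb0)\in\mathcal T_2$.

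Consider $c$ reduced layers $(\mu_q,\tau_q)$ with states $\tilde{\mb s}_0=\mb0,\tilde{\mb s}_1,\ldots,\tilde{\mb s}_c$. These states are bounded and analytic. On~\eqref{scale}, $\tilde{\mb s}_q\to\kappa_q\eta(\delta\mb z_0,0)$, where $\kappa_0=0$ and $\kappa_q=\mu_q\kappa_{q-1}+\tau_q$. Assume first that $\kappa_1,\ldots,\kappa_c\neq0$. If $(\tilde{\mb s}_{q-1},\mb0)\in\mathcal T_{2q}$, then one layer produces $\tilde{\mb s}_q$ with bounded analytic variances, and a reset gives $(\tilde{\mb s}_q,\mb0)\in\mathcal T_{2q+2}$. Hence $(\tilde{\mb s}_c,\mb0)\in\mathcal T_{2c+2}$. The assumption on the $\kappa_q$ holds for a dense set of coefficients, so the conclusion holds for all coefficients.

Taking $c=\cost(\mb f)$ and passing to the limit gives $(\mb f,\mb0)\in\mathcal T_{2c+2}$. Further layers with $(\mu,\tau)=(1,0)$ keep the state $\mb f$. A sequence that converges in measure has a subsequence that converges a.e., and the lemma follows.

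\section{Proof for Lemma~\ref{lem:price}}\label{app:price}
Put $\mb b_p=\mb A_p\mb t$, and define
\begin{align}
\mb B=[\mb b_1,\ldots,\mb b_n]=\diag(\mb y)\bs\Gamma,\qquad \mb K=\diag(\eta''(\mb z)\odot\mb w)\mb M.
\end{align}
By Lemma~\ref{lem:gen}, $\mb B$, $\mb K$, and $\mb A_1=\mb D\mb M$ are invertible.

Functions of cost at most $c$ belong to $\mathcal G(0,c)$. A linear combination of $k$ members of $\mathcal G(d,c)$ belongs to $\mathcal G(d,kc)$. For $\mb f\in\mathcal G(d,c)$ and $\mb f'\in\mathcal G(d',c)$, we claim that
\begin{align}
\mb A_p\mb f&\in\mathcal G(d,Cnc),\label{g1}\\
\Pi(\mb f,\mb f'):=(\mb w^T\mb f)(\mb w^T\mb f')\,\mb e_\star&\in\mathcal G(d+d'+1,Cc),\label{g2}\\
(\mb w^T\mb f)(\mb w^T\mb f')\,\mb K\mb b_p&\in\mathcal G(d+d'+1,Cnc).\label{g3}
\end{align}
Let $\mb f_\lambda$ and $\mb f'_\lambda$ be the defining sequences. Lemma~\ref{lem:cost}(c) applies to $\mb A_p\mb f_\lambda=\eta^{(2p-1)}(\mb z)\odot(\mb M\mb t)^{2p-2}\odot\mb M\mb f_\lambda$. This gives~\eqref{g1}, and likewise $\cost(\mb b_p)\leq Cn$. The same lemma shows that
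\begin{align}
\bs\Pi_\lambda=\eta''(\mb z-\lambda\mb M\mb t)\odot\mb M\mb f_\lambda\odot\mb M\mb f'_\lambda
\end{align}
has cost at most $Cc$. By~\eqref{leader} and the symmetry of $\mb M$, we have $\rho_\lambda^{-d-d'-1}\bs\Pi_\lambda\to(\mb M\mb f)_\ell(\mb M\mb f')_\ell\,\mb e_\star=\Pi(\mb f,\mb f')$. This proves~\eqref{g2}. The sequence $\eta''(\mb z)\odot\mb M\bs\Pi_\lambda\odot\mb M\mb b_p$ proves~\eqref{g3}.

\emph{Part (a).} The constant $1$ can be appended to any tuple by using $\mb f_0$ as a numerator. Linear combinations are formed in the numerators of~\eqref{rep}. For two represented tuples,
\begin{align}
\alpha_i\alpha_j'=\frac{\mb w^T\Pi(\mb f_i,\mb f_j')}{\mb w^T\Pi(\mb f_0,\mb f_0')},
\end{align}
and the common denominator is positive. So all pairwise products together have price at most $Cc$. They include the union of the two tuples, because both contain $1$. These statements pass to limits in measure. Applying them once per level gives the bound for circuits. For a represented $\alpha_i$ and $\delta>0$,
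\begin{align}
\frac{\alpha_i}{\alpha_i^2+\delta}=\frac{\mb w^T\Pi(\mb f_i,\mb f_0)}{\mb w^T[\Pi(\mb f_i,\mb f_i)+\delta\,\Pi(\mb f_0,\mb f_0)]}.
\end{align}
Passing to the limit in $\alpha_i$ and then letting $\delta\to0$ gives the bound for reciprocals.

We record a consequence that will be used repeatedly. The characteristic polynomial, determinant, and adjugate of an $n\times n$ matrix have division-free circuits of depth $O(\log^2n)$~\cite{berkowitz}. So do its first $n$ powers, by repeated squaring. The reciprocals of polynomially many scalars can be obtained from one reciprocal and circuits of depth $O(\log n)$, since $1/\alpha_i=\prod_{j\neq i}\alpha_j/\prod_j\alpha_j$. Each of these operations, and hence matrix inversion, multiplies the price by at most $\Lambda$.

\emph{Part (b).} Apply~\eqref{g1} with $d=0$, and use the denominator $\mb w^T\mb t$.

\emph{Part (c).} By~\eqref{g3}, $\mb k_p=(\mb w^T\mb t)^2\mb K\mb b_p\in\mathcal G(1,Cn)$. Define $\mb N$ by
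\begin{align}
N_{rp}=\frac{\mb w^T\mb A_r\mb A_1\mb k_p}{\mb w^T\Pi(\mb t,\mb t)},\qquad\text{so that}\qquad
\mb N=\frac{\mb w^T\mb t}{\mb w^T\mb e_\star}\,\mb R\mb D\mb M\mb K\mb B.
\end{align}
This matrix is invertible and has price at most $Cn^3$. Hence $\bs\alpha=\mb N^{-1}\mb R\bs\phi$ has price at most $\Lambda c$. It satisfies
\begin{align}
\mb M\mb K\mb B\bs\alpha=\frac{\mb w^T\mb e_\star}{\mb w^T\mb t}\,\mb D^{-1}\bs\phi,
\end{align}
whose entries are nonzero and have the same signs as those of $\bs\phi$.

Fix $\delta>0$. Choose a tuple $\tilde\alpha_p=\mb w^T\mb f_p/\mb w^T\mb f_0$, represented at price $\Lambda c$ with some exponent $d$, so close to $\bs\alpha$ that $\sgn(\mb M\mb K\mb B\tilde{\bs\alpha})=\sgn\bs\phi$ outside a set of measure $\delta$. By~\eqref{g3},
\begin{align}
\sum_{p=1}^n(\mb w^T\mb f_p)(\mb w^T\mb f_0)\mb K\mb b_p=(\mb w^T\mb f_0)^2\,\mb K\mb B\tilde{\bs\alpha}\in\mathcal G(2d+1,\Lambda c).
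\end{align}
Let $\tilde{\mb f}_\lambda$ be a defining sequence for this vector. Since $\rho_\lambda>0$, for large $\lambda$ we have $\sgn(\mb M\tilde{\mb f}_\lambda)=\sgn\bs\phi$ outside a set of measure $2\delta$. Fix such a $\lambda$. For large $\lambda'$, the vector $\eta(\mb z+\lambda'\mb M\tilde{\mb f}_\lambda)/(L-1)$ is within $\delta$ of $\sgn\bs\phi$ outside a set of measure $3\delta$. Its cost is at most $\Lambda c$, independently of $\delta$, so Lemma~\ref{lem:cost}(a) gives the first claim. The second follows from part (b).

\section{Proof for Lemma~\ref{lem:frame}}\label{app:frame}
By Lemma~\ref{lem:price}(b), the matrices $\mb R\mb A_1\mb B$ and $\mb R\mb A_2\mb B$ and the vector $\mb R\mb t$ have price at most $\Lambda$. Since $\mb A_2=\diag(\bs\nu)\mb A_1$, the matrix
\begin{align}
\mb Z=(\mb R\mb A_2\mb B)(\mb R\mb A_1\mb B)^{-1}=\mb R\diag(\bs\nu)\mb R^{-1}
\end{align}
has price at most $\Lambda$, and its characteristic polynomial is $\chi$. Therefore $\chi^{(r)}(\mb Z)\mb R\mb t=\mb R(\chi^{(r)}(\bs\nu)\odot\mb t)$ has price at most $\Lambda$. By Lemmas~\ref{lem:gen} and~\ref{lem:price}(c), the vectors
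\begin{align}
\bs\varsigma=\sgn\mb t,\qquad \bs\varsigma_r=\sgn\big(\chi^{(r)}(\bs\nu)\odot\mb t\big),\quad r=1,\ldots,n,
\end{align}
have cost at most $\Lambda$.

Let $o_j$ be the number of indices $k$ with $\nu_k>\nu_j$. The polynomial $\chi(\nu_j+X)/X$ has only real roots, of which $o_j$ are positive. Its coefficients $\chi^{(r)}(\nu_j)/r!$ are nonzero. Descartes' rule of signs is exact for polynomials with only real roots, so $o_j$ is the number of sign changes among these coefficients. Thus
\begin{align}
\bs\varsigma\odot\mb o=\frac12\sum_{r=1}^{n-1}\big(\bs\varsigma-\bs\varsigma\odot\bs\varsigma_r\odot\bs\varsigma_{r+1}\big).
\end{align}
For $a,b,c\in\{\pm1\}$, we have $abc=a+b+c-2\sgn(a+b+c)$. Lemma~\ref{lem:price}(c) then gives $\cost(\bs\varsigma\odot\mb o)\leq\Lambda$. One more application shows that
\begin{align}
\mb u_k=\tfrac12\sgn\big(\bs\varsigma\odot\mb o-(k-\tfrac32)\bs\varsigma\big)-\tfrac12\sgn\big(\bs\varsigma\odot\mb o-(k-\tfrac12)\bs\varsigma\big)
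\end{align}
has cost at most $\Lambda$. This vector equals $\varsigma_j\mb e_j$ for the unique $j$ with $o_j=k-1$. Hence $\mb U$ is a signed permutation matrix, and $\sum_k\mb u_k=\bs\varsigma$.

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
Let $\mb z'=\mb U^T\mb z$, $\mb y'=\mb U^T\mb y$, and $\mb U^T\mb G\mb U=\diag(\mb g')+\mb J'$, where $\mb J'$ has zero diagonal. Since $\mb U^T\mb f=(\mb R\mb U)^{-1}\mb R\mb f$, Lemmas~\ref{lem:price} and~\ref{lem:frame} give the following fact. For any finite family of functions $\mb f$, each of cost at most $\Lambda$, the entries of all $\mb U^T\mb f$ together have price at most $\Lambda$. The argument below has a bounded number of successive stages, so the constant in $\Lambda$ depends only on $L$.

\emph{1) Recovering $\mb y'$.} Apply the fact to $\eta^{(m)}(\mb z+\lambda\mb y)\odot\mb y^m$ for $m=0,1,2$. These vectors have bounded cost by Lemma~\ref{lem:cost}(c). Because $\eta$ is odd, their coordinates in the basis $\mb U$ are
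\begin{align}
\psi_{m,k}=\eta^{(m)}(z_k'+\lambda y_k',g_k')\,(y_k')^m.
\end{align}
We have $\psi_{1,k}\neq0$ a.e., and~\eqref{sat} gives
\begin{align}
-\frac{\psi_{0,k}\,\psi_{2,k}}{2(L-1)\psi_{1,k}}\to y_k'\qquad\text{as }\lambda\to\infty.
\end{align}
The price bound for the left side does not depend on $\lambda$. Hence $\mb y'$ and the reciprocals of its entries have price at most $\Lambda$.

\emph{2) Recovering the posterior.} Let $\Theta=\{0\}\cup\{ab/2:a,b\in\mathbb S\}$. Apply the fact to
\begin{align}
\eta^{(m)}(\mb z-\theta\mb J\mb u_l)\odot\mb y^m,\qquad 0\leq m\leq L-2,\quad \theta\in\Theta,\quad 1\leq l\leq n,
\end{align}
and divide coordinate $k$ by $(y_k')^m$. The result is $\eta^{(m)}(z_k'-\theta J_{kl}',g_k')$. We have thus obtained the first $L-1$ cumulants of each distribution $\pi(\cdot\,;z_k'-\theta J_{kl}',g_k')$.

The moments of order at most $L-1$ are fixed polynomials in these cumulants. By inverting a constant Vandermonde matrix, the $L$ probabilities are fixed linear combinations of the moments. Hence all these probabilities, and the $O(n^2)$ ratios
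\begin{align}
E_{kl}(\theta)=\frac{\pi(1;z_k'-\theta J_{kl}',g_k')}{\pi(-1;z_k'-\theta J_{kl}',g_k')}=\exp(2z_k'-2\theta J_{kl}'),
\end{align}
together have price at most $\Lambda$. For $\mb a\in\mathbb S^n$, put
\begin{align}
W(\mb a)=\prod_{k=1}^n\pi(a_k;z_k',g_k')\prod_{k<l}E_{kl}(a_ka_l/2).
\end{align}
By~\eqref{post}, $W(\mb a)$ equals $p_o(\mb U\mb a\,|\,\mb H,\mb x)$ times a positive factor that does not depend on $\mb a$. One circuit of depth $O(\log n)$ computes all $W(\mb a)$, so together they have price at most $\Lambda$. By the first rule of Lemma~\ref{lem:price}(a), the marginal weights $W_k(b)=\sum_{\mb a:a_k=b}W(\mb a)$ have price at most $L^n\Lambda$.

\emph{3) Selecting a maximizer.} Let $(\alpha_1,\ldots,\alpha_N)$ have price at most $c$ and distinct entries a.e. For all $i$ and $k$,
\begin{align}\label{select}
\mb1\{\alpha_i\text{ is largest}\}\,\mb u_k
=\frac12\bs\varsigma+\frac12\sgn\Big(\sum_{i'\neq i}\sgn\big((\alpha_i-\alpha_{i'})\bs\varsigma\big)+2\mb u_k-N\bs\varsigma\Big).
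\end{align}
Indeed, in the basis $\mb U$, the argument of the outer sign has coordinate $k$ equal to $1$ if $\alpha_i$ is largest. In every other case, and at every other coordinate, it is at most $-1$. The vector $\mb R((\alpha_i-\alpha_{i'})\bs\varsigma)=(\alpha_i-\alpha_{i'})\mb R\bs\varsigma$ has price at most $\Lambda c$. Two applications of Lemma~\ref{lem:price}(c) show that~\eqref{select} has cost at most $N\Lambda c$.

By Lemma~\ref{lem:gen}(d) and the symmetry of $\mathbb S$, we have a.e.
\begin{align}
\mb s_{\rm IO}&=\sum_{k=1}^n\sum_{b\in\mathbb S}b\,\mb1\Big\{W_k(b)=\max_{b'}W_k(b')\Big\}\mb u_k,\\
\mb s_{\rm MAP}&=\sum_{k=1}^n\sum_{\mb a\in\mathbb S^n}a_k\,\mb1\Big\{W(\mb a)=\max_{\mb a'}W(\mb a')\Big\}\mb u_k.
\end{align}
The first sum has $nL$ terms of the form~\eqref{select}, with $N=L$ and $c=L^n\Lambda$. The second has $nL^n$ terms, with $N=L^n$ and $c=\Lambda$. Therefore $\cost(\mb s_{\rm IO})\leq L^n\Lambda$ and $\cost(\mb s_{\rm MAP})\leq L^{2n}\Lambda$. Lemma~\ref{lem:var} gives (a) and (b).

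The limits lie in $\mathbb S^n$, so at a.e.\ input the rounded output eventually equals the limit. If $\bar{\mb H}$ has a density, then so does the input, at every SNR. Dominated convergence gives~\eqref{inf}.

\section{Proof for Corollary~\ref{cor:erm}}\label{app:erm}
We use two standard results. First, suppose that a class of $\{0,1\}$-valued functions has $k$ real parameters and is computed by $T$ arithmetic operations, comparisons, and exponentials. Then its VC dimension is $V=O(k^2T^2)$; see~\cite{km} and~\cite[Theorem~8.14]{ab}. Second, with probability at least $1-\delta$, all empirical means over such a class are within $O(\sqrt{(V+\ln(1/\delta))/|\Omega|})$ of their expectations~\cite[Ch.~4]{ab}.

By~\eqref{wood} and the formula for $\gamma_i$ after it, each of $\mb1\{\hat s_j\neq s_j\}$ and $\mb1\{\hat{\mb s}\neq\mb s\}$ is computed from $(\mb z,\mb G,\mb s,\bs\vartheta)$ with $T\leq Cn^4Q$ operations. Since $k=2Q$, we have $V\leq Cn^8Q^4$. Apply the second result, with a union bound over $j$ for symbol errors. An empirical minimizer exists because the error count takes finitely many values. Its error rate exceeds the infimum over $\bs\vartheta$ by at most twice the uniform deviation, and that infimum is given by~\eqref{inf}.

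\section{Proof for Theorem~\ref{thm:low}}\label{app:low}
Assume $\beta<\infty$, and let $\kappa_q=\sum_p\omega_{q,p}$. The matrix $\mb J$ has $d=d_t(d_t-1)$ free real coordinates, namely the real and imaginary parts of the entries of $\bar{\mb H}^H\bar{\mb H}$ above the diagonal. Consider the region where these coordinates lie in $[-\epsilon,\epsilon]$, each $g_i$ lies in $[1,2]$, and each $z_j$ lies in $[-1,1]$.

Take $\epsilon\leq1/\beta$ small enough that $\mb G\succeq\mb I/2$ on the region. Since $d_r\geq d_t$, the matrix $\bar{\mb H}^H\bar{\mb H}$ has a complex Wishart density. Given $\mb G$, the vector $\mb z$ is a mixture of the laws $\mathcal N(\mb G\mb a,\mb G)$. Hence the joint density of the free coordinates of $(\mb g,\mb J,\mb z)$ is bounded below on the region, independently of $\epsilon$. The implied constants below depend only on $d_t$.

\emph{1) Expanding the two decisions.} For a coordinate $k$ of antenna $i$, let $\bar v_k=1-(t_i^2+t_{i+d_t}^2)/2$. All variances lie in $[0,1]$, and $\|\mb s^{(q)}\|_\infty\leq\beta$ for $q<Q$. Hence~\eqref{wood} gives $\mb r^{(q)}=\mb z+O(\epsilon\beta)$ for every $q\leq Q$. For $1\leq q<Q$, it follows that
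\begin{align}
v_i^{(q)}=\bar v_i+O(\epsilon\beta),\qquad \mb s^{(q)}=\kappa_q\mb t+O(\epsilon\beta^2).
\end{align}
Substituting these into~\eqref{wood} yields $r_1^{(q)}=z_1-\sum_kJ_{1k}\varphi_k^{(q)}+O(\epsilon^2\beta^2)$, where
\begin{align}
\varphi_k^{(1)}=\frac{z_k}{1+g_k},\qquad \varphi_k^{(q)}=\frac{\kappa_{q-1}t_k+\bar v_kz_k}{1+\bar v_kg_k}\quad(q\geq2).
\end{align}
Now suppose $|z_1|\leq(n+1)\epsilon$. Then $r_1^{(q)}=O(\epsilon\beta)$, so $m_1^{(q)}=r_1^{(q)}+O(\epsilon^2\beta^2)$. Define
\begin{align}
\varphi_k=\sum_q\frac{\omega_{Q,q}}{\kappa_Q}\varphi_k^{(q)},\qquad \zeta=z_1-(\mb J\mb t)_1,\qquad \Delta=\sum_kJ_{1k}(t_k-\varphi_k).
\end{align}
Since $J_{11}=J_{1,1+d_t}=0$, neither $\Delta$ nor $(\mb J\mb t)_1$ depends on $z_1$. Expanding~\eqref{post} in $\mb J$ shows that the posterior mean of $s_1$ is $\bar s_1=t_1-(1-t_1^2)(\mb J\mb t)_1+O(\epsilon^2)$. Together with~\eqref{omega}, this gives
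\begin{align}\label{two}
s_1^{(Q)}/\kappa_Q=\zeta+\Delta+O(\epsilon^2\beta^3),\qquad \bar s_1=\zeta+O(\epsilon^2).
\end{align}

\emph{2) Bounding the offset $\Delta$ from below.} The function $\varphi_2$ is a linear combination, with constant coefficients, of
\begin{align}
\frac{z_2}{1+g_2},\qquad \frac{t_2}{1+\bar v_2g_2},\qquad \frac{\bar v_2z_2}{1+\bar v_2g_2}.
\end{align}
These are fixed analytic functions of $(z_2,z_{2+d_t},g_2)$ for $g_2>0$. They tend to zero as $g_2\to\infty$, whereas $t_2=\tanh z_2$ does not. By analytic continuation, $t_2$ is not in their span on the box $[-1,1]^2\times[1,2]$. So the $L^2$ norm of $t_2-\varphi_2$ on the box is bounded below, independently of $Q$ and $\bs\vartheta$.

On the span of the four functions, the $L^2$ and supremum norms are equivalent. Each member of the span therefore has absolute value at least half its root mean square on a fixed fraction of the box. Hence there is an absolute constant $c_1\in(0,1]$ such that $|t_2-\varphi_2|\geq c_1$ on a fraction at least $c_1$ of the box. At such a point, and for any values of the other coordinates, $\Delta$ is affine in $J_{12}$ with slope $t_2-\varphi_2$. Thus $|\Delta|\geq c_1\epsilon/2$ for at least half of the values $J_{12}\in[-\epsilon,\epsilon]$.

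\emph{3) Bounding the excess BER.} Choose $\epsilon=c_2\beta^{-3}$, with $c_2$ depending only on $d_t$ and so small that both remainders in~\eqref{two} are at most $c_1\epsilon/16$ in absolute value. Fix all coordinates other than $z_1$ so that $|\Delta|\geq c_1\epsilon/2$. Consider the two intervals of $z_1$ on which $c_1\epsilon/8\leq|\zeta|\leq c_1\epsilon/4$. Both satisfy $|z_1|\leq(n+1)\epsilon$.

By~\eqref{two}, SIC-Net decides $\sgn(\kappa_Q\Delta)$ on both intervals. On the other hand, $\bar s_1$ has opposite signs on them, and $|\bar s_1|\geq c_1\epsilon/16$. So SIC-Net disagrees with $\mb s_{\rm IO}$ on one whole interval. Integrating over the other coordinates gives
\begin{align}
P_{\rm s}(\bs\vartheta)-P_{\rm s}^*\geq\frac1n\,\mathbb E\big\{|\bar s_1|\,\mb1\{\hat s_1\neq\sgn\bar s_1\}\big\}\geq c'\epsilon^{d+2},
\end{align}
where $c'>0$ depends only on $d_t$, $d_r$, and the SNR. The theorem follows from $d+2\leq d_t^2$ and $\beta\geq1$.

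\section{Proof for Theorem~\ref{thm:relu}}\label{app:relu}
Let $\mathcal P_N$ be the set of functions of the input that equal $\Phi(\sgn l_1,\ldots,\sgn l_N)$ a.e., where the $l_i$ are nonzero affine functions and $\Phi:\{\pm1\}^N\to\{\pm1\}$. This set is closed under convergence in measure. Indeed, given a convergent sequence, normalize the coefficients of each $l_i$ to unit length. Then pass to a subsequence on which $\Phi$ is constant and the coefficients converge. The limiting affine functions are nonzero, so their signs are the a.e.\ limits of the signs.

For each on/off pattern of the hidden neurons, all preactivations and all differences between outputs before the softmax are affine in the input. Discard those that vanish identically. The signs of the remaining functions determine the actual pattern, layer by layer, and then the decision. Hence $\sgn\hat s_1\in\mathcal P_N$ with $N=2^{d_u}(d_u+L^{2n})$.

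Suppose that $P_{\rm s}\to P_{\rm s}^*$ or $P_{\rm v}\to P_{\rm v}^*$ along a sequence of these detectors. Let $s_1^*$ be the first entry of the corresponding optimal detector. By Lemma~\ref{lem:gen}(d), the optimal decision is unique a.e., so $\hat s_1\to s_1^*$ in probability. The input has an everywhere positive density, so $\sgn s_1^*\in\mathcal P_N$.

The set $\mathcal P_N$ is invariant under the linear substitution $(\bar{\mb H},\mb x)\mapsto(\epsilon\bar{\mb H},\mb x/\epsilon)$. As $\epsilon\to0$, the posterior at the substituted input tends to the distribution proportional to $\exp(\mb z^T\mb a)$. Thus $\sgn s_1^*$ at that input tends to $\sgn z_1$ a.e., and $\sgn z_1\in\mathcal P_N$.

Consequently, the smooth part of the quadric $\{z_1=0\}$ lies in finitely many hyperplanes. One of them contains a relatively open piece of the quadric, so the quadratic form $z_1=(\mb H^T\mb x)_1$ has a linear factor. This is impossible, because that form has rank $4d_r>2$.

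\end{document}
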